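\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\thesection-\Alph{subsection}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\PP}{\mathbb P}
\newcommand{\QQ}{\mathbb Q}
\newcommand{\E}{\mathbb E}
\newcommand{\XX}{\mathcal X}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf 1}
\newcommand{\ii}{\mathrm i}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\im}{im}

\title{\bf For systems with discrete delays and nondegenerate additive noise,
forward completeness implies bounded reachable sets exactly in dimension one
or from precompact sets of histories}
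\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For deterministic systems with finitely many discrete delays, forward completeness on $L^\infty\times\R^n$ is known to imply bounded reachable sets. We determine what remains of this result under nondegenerate additive noise, with bounds understood in probability. From a given bounded set of histories, the implication holds for all systems if and only if $n=1$ or the set is relatively compact in $L^2\times\R^n$. It fails for an explicit analytic planar system with one delay and no input. With respect to inputs, noise has the opposite effect. If the inputs act only on the drift, and only in the directions of the noise, the implication holds from compact sets of continuous histories for general delay functionals that are Lipschitz on bounded sets. No convexity is needed, and the statement is false without noise. Under the same condition, asymptotic stability in probability is uniform on such sets.
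\end{abstract}

\section{Introduction}

A stochastic control system is forward complete (FC) if, for each initial condition $x_0$ and each input $u$, its solution almost surely exists for all positive times. It has bounded reachability sets (BRS) from a set $K$ of initial conditions if, for every $T>0$,
\[
\lim_{R\to\infty}\ \sup_{x_0\in K,\ u}\ \PP\Big(\sup_{t\le T}|x(t;x_0,u)|\ge R\Big)=0,
\]
where the inputs take values in a given compact set. The first property concerns one solution at a time. The second is the uniform estimate that stability theory needs.

Without noise, BRS enters converse Lyapunov theorems \cite{LSW}, characterizations of input-to-state stability \cite{SW,MW} and the uniformity of asymptotic stability \cite{KPCW}. It also has a Lyapunov characterization of its own \cite{BM}. Lin, Sontag and Wang proved that FC implies BRS for ordinary differential equations with inputs \cite[Proposition 5.1]{LSW}. For time-delay systems the answer depends on the state space. The implication fails on the space of continuous functions \cite{MH}. It holds on H\"older and Sobolev spaces for systems without inputs, by compactness \cite{KPCW}. Brivadis, Chaillet, Mironchenko and Wirth \cite{BCMW} showed that for discrete delays compactness is not needed: the implication holds on $L^\infty\times\R^n$, because a bounded measurable history acts as an arbitrary input. They also recorded as open the case of H\"older and Sobolev spaces with inputs. Certain distributed delays are treated in \cite{HM}.

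Less is known with noise, although bounds in probability are a basic tool for stochastic delay equations \cite{BGV}. For convexified controls, uniform estimates can be obtained from compactness of the set of laws \cite{ENJ}. Uniform recurrence of nondegenerate controlled diffusions without delay is studied in \cite{AB}. It is also known that noise can prevent explosion \cite{Sch}, and that non-explosion need not hold for all initial points simultaneously \cite{LS}. None of these results decides whether the theorem of \cite{BCMW} survives noise.

In this paper, \emph{we characterize the bounded sets of histories from which FC implies BRS for all systems with discrete delays and nondegenerate additive noise.} In dimension one, every bounded set has this property. In higher dimensions, exactly the sets that are relatively compact in $L^2\times\R^n$ have it. For instance, the system
\begin{equation}\label{ex}
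\begin{aligned}
dz&=\Big[-z+2y\,e^{z^2}\big(1-\cos(z(t)-z(t-1))\big)\Big]dt+dW_1,\\
dy&=\Big[-y+e^{z^2}\sin(z(t)-z(t-1))\Big]dt+dW_2
\end{aligned}
\end{equation}
is FC on $L^\infty\times\R^2$, yet it is not BRS from a certain bounded set of continuous histories.

For inputs, noise helps. When it acts in all the directions in which the inputs act, FC implies BRS from compact sets, whatever the structure of the delays. In this stochastic setting, the question on H\"older and Sobolev spaces therefore has a positive answer. Table~\ref{tab} compares the two effects.

\begin{table}[ht]
\centering\small
\begin{tabular}{l|c|c}
& no noise & nondegenerate additive noise\\ \hline
discrete delays, balls of $L^\infty\times\R^n$ & true \cite{BCMW} & true iff $n=1$ (Theorem \ref{main})\\
general delays, compact subsets of $C^0$ & false (Proposition \ref{sharp}) & true (Theorem \ref{inputs})
\end{tabular}
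\caption{Validity of FC $\Rightarrow$ BRS for systems with inputs.}\label{tab}
\end{table}

Section~\ref{sec:sys} describes the systems. Section~\ref{sec:main} states and proves the main result. Section~\ref{sec:gas} treats asymptotic stability.

\paragraph{Notation.} For $\theta\ge0$, let $\XX^0=C^0([-\theta,0],\R^n)$. As in \cite{BCMW}, $\XX^\infty=L^\infty((-\theta,0),\R^n)\times\R^n$, where the second component is the value at $0$. Both spaces carry the supremum norm $\|\cdot\|$. We put $M^2=L^2((-\theta,0),\R^n)\times\R^n$, $x_t(s)=x(t+s)$ and $s\wedge t=\min(s,t)$. The Lebesgue measure of $S\subset\R$ is $|S|$.

\section{Stochastic time-delay systems}\label{sec:sys}

Let $U$ be a nonempty compact subset of a Euclidean space. We consider
\begin{equation}\label{sys}\tag{STDS}
dx(t)=f(x_t,u(t))\,dt+g(x_t)\,dW(t).
\end{equation}
The maps $f:\XX^0\times U\to\R^n$ and $g:\XX^0\to\R^{n\times d}$ are continuous, and Lipschitz on bounded subsets of $\XX^0$, uniformly in $u$. An \emph{input} is a progressively measurable $U$-valued process on a filtered probability space that carries a $d$-dimensional Brownian motion $W$. The probability space is part of the input. Systems without inputs correspond to a singleton $U$, and systems without delay to $\theta=0$.

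The system has \emph{discrete delays} $0<\theta_1<\dots<\theta_p=\theta$ if $f(\phi,u)$ and $g(\phi)$ depend on $\phi$ only through $\phi(0),\phi(-\theta_1),\dots,\phi(-\theta_p)$. In that case we also allow initial conditions in $\XX^\infty$. Initial conditions are deterministic unless stated otherwise.

By the standard theory \cite{Mao}, and by the method of steps for $x_0\in\XX^\infty$, there is a pathwise unique maximal solution. It is defined on $[0,\zeta)$, where
\[
\tau_R=\inf\{t\ge0:|x(t)|\ge R\},\qquad \zeta=\lim_{R\to\infty}\tau_R .
\]

\begin{definition}
Let $K$ be a set of initial conditions. System \eqref{sys} is \emph{FC on $K$} if $\PP(\zeta<\infty)=0$ for all $x_0\in K$ and all inputs. It is \emph{BRS from $K$} if $\sup_{x_0\in K,u}\PP(\tau_R\le T)\to0$ as $R\to\infty$, for every $T>0$.
\end{definition}

For bounded $K$, BRS says that the norms $\|x_t\|$, $t\le T$, of the reachable states are uniformly bounded in probability.

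\begin{definition}
Fix $u_0\in U$. The inputs are \emph{matched} if
\[
f(\phi,u)=f(\phi,u_0)+g(\phi)\,b(\phi,u)
\]
for some $b$ that is bounded on $\{\|\phi\|\le R\}\times U$ for every $R$. They are \emph{matched away from the origin} if this identity holds for $\phi\ne0$, with $b$ bounded on $\{r\le\|\phi\|\le R\}\times U$ for all $0<r<R$.
\end{definition}

We always take the solution $b$ of least norm. It is Borel, and continuous in $u$. Inputs are matched whenever $gg^\top$ is uniformly positive definite on bounded sets, in particular when $g$ is a constant invertible matrix. For systems without inputs the condition is void.

\begin{lemma}\label{cont}
Let $K$ be a bounded subset of $\XX^0$ with the metric of $\XX^0$ or, for discrete delays, a bounded subset of $\XX^\infty$ with the metric of $M^2$. Let $x_0\in K$, $R>\|x_0\|$, $T>0$ and $\eps\in(0,1)$. For all $x_0'$ in a neighborhood of $x_0$ in $K$ and all inputs, the following has probability at least $1-\eps$: the solution $x'$ from $x_0'$ exists and satisfies $|x'-x|\le\eps$ on $[0,T\wedge\tau_R]$.
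\end{lemma}

\begin{proof}
Stop both solutions at $\sigma=T\wedge\tau_R\wedge\tau'_{R+1}$. Until then, the coefficients are evaluated on a fixed bounded set. The inequalities of Doob and Gr\"onwall give
\[
\E\sup_{t\le\sigma}|x'(t)-x(t)|^2\le C\operatorname{dist}(x_0,x_0')^2,
\]
with $C$ independent of the input. For discrete delays, the histories enter this estimate only through their values at $0$ and time integrals of $|x_0'-x_0|^2$. Now apply Chebyshev's inequality. If $|x'-x|\le\eps$ up to $\sigma$, then $|x'|<R+1$ up to $\sigma$, so $\sigma=T\wedge\tau_R$.
\end{proof}

Over a short step, a system with discrete delays and additive noise is a diffusion
\begin{equation}\label{sde}\tag{SDE}
dX=F(t,X)\,dt+G\,dW .
\end{equation}
Here $F$ is deterministic, measurable in $t$, and bounded and Lipschitz in $X$ on bounded sets, uniformly in $t$. For each path of $W$ this is an ordinary differential equation for $X-GW$. In particular, $|X(t)|\to\infty$ as $t\uparrow\zeta$ if $\zeta<\infty$.

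\begin{lemma}\label{basic}
Let $G$ be invertible, and let $X$ solve \eqref{sde} from a point.
\begin{enumerate}[label=(\alph*)]
\item For $t>0$, the law of $X(t)$ on $\{t<\zeta\}$ is equivalent to Lebesgue measure.
\item Let $X^k$ solve \eqref{sde} with the same $W$ and with drifts $F_k$ that obey common local bounds and Lipschitz bounds. Assume that $X^k(0)\to X(0)$ and that $\int_0^t(F_k-F)(s,\gamma(s))\,ds\to0$ for all $t$ and all continuous $\gamma$. Then $X^k\to X$ pathwise, uniformly on compact subsets of $[0,\zeta)$.
\end{enumerate}
\end{lemma}

\begin{proof}
By Girsanov's theorem, the law of the path on $\{t<\tau_R\}$ is equivalent to the law of $X(0)+GW$ on the corresponding event. Letting $R\to\infty$ gives (a). For (b), take $\gamma=X$ on a compact subinterval of $[0,\zeta)$. The integrals converge uniformly in $t$ by equicontinuity, and Gr\"onwall's inequality concludes.
\end{proof}

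\section{Main result}\label{sec:main}

\begin{theorem}\label{main}
Fix delays $0<\theta_1<\dots<\theta_p=\theta$, an invertible matrix $G\in\R^{n\times n}$ and a bounded set $K\subset\XX^\infty$. The following statements are equivalent:
\begin{enumerate}[label=(\roman*)]
\item every system \eqref{sys} with these discrete delays and $g=G$ that is FC on $\XX^\infty$ is BRS from $K$;
\item every system $dx=f(x(t),x(t-\theta))\,dt+G\,dW$ with $f\in C^\infty$ that is FC on $\XX^\infty$ is BRS from $K$;
\item $n=1$, or $K$ is relatively compact in $M^2$.
\end{enumerate}
\end{theorem}

The size of $G$ plays no role. Hence for $n\ge2$ the implication of \cite{BCMW} fails at every positive noise intensity. The part of the theorem that concerns compact sets follows from a more general identity.

\begin{theorem}\label{inputs}
Assume that the inputs of \eqref{sys} are matched. Let $K$ be compact in $\XX^0$ or, for discrete delays, bounded in $\XX^\infty$ and compact in $M^2$. Then, for every $T>0$,
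\begin{equation}\label{identity}
\lim_{R\to\infty}\ \sup_{x_0\in K,\,u}\PP(\tau_R\le T)=\sup_{x_0\in K,\,u}\PP(\zeta\le T).
\end{equation}
In particular, the system is FC on $K$ if and only if it is BRS from $K$.
\end{theorem}

Closed balls of H\"older spaces, and of $W^{1,q}$ with $q>1$, are compact in $\XX^0$. So for matched inputs, FC on one of these spaces is equivalent to BRS from its bounded sets.

In Theorem~\ref{main}, (i) $\Rightarrow$ (ii) is trivial. It remains to prove:
\begin{itemize}
\item Theorem~\ref{inputs}, which gives (iii) $\Rightarrow$ (i) for relatively compact $K$ (Section~\ref{sec:A});
\item (ii) $\Rightarrow$ (iii) (Section~\ref{sec:B});
\item (iii) $\Rightarrow$ (i) for $n=1$ (Section~\ref{sec:C}).
\end{itemize}
Section~\ref{sec:D} shows that matching cannot be dropped from Theorem~\ref{inputs}.

\subsection{Uniformity with respect to the inputs}\label{sec:A}

The deterministic arguments of \cite{LSW,ISW} solve the equation backward in time and adjust the initial state. This is not possible here. We use instead the martingale method by which Davis \cite{Dav} obtained optimal controls on a finite horizon without convexity, and we pass to a monotone limit.

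We need the following facts on backward equations \cite{PP,EPQ}. Let $\bar W$ be a Brownian motion with its augmented filtration, and $\rho$ a bounded stopping time. Let $H_t(z)$ be progressively measurable and uniformly Lipschitz in $z$, with $H_t(0)=0$. For each square integrable, $\mathcal F_\rho$-measurable terminal value $Y_\rho$, the equation
\begin{equation}\label{bsde}
dY_t=-H_t(Z_t)\,dt+Z_t\cdot d\bar W_t,\qquad 0\le t\le\rho,
\end{equation}
has a unique adapted solution with $\E\sup_t|Y_t|^2+\E\int_0^\rho|Z_t|^2dt<\infty$. In this norm the solution depends continuously on $Y_\rho\in L^2$, and $Y$ is monotone in $Y_\rho$.

Case (b) of the next lemma will be used in Section~\ref{sec:gas}.

\begin{lemma}\label{key}
Fix an initial condition $x_0$ and consider one of two cases.
\begin{enumerate}[label=(\alph*)]
\item The inputs are matched, $T>0$, $\rho_k=T\wedge\tau_k$ and $A_k=\{\tau_k\le T\}$.
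\item The inputs are matched away from the origin, $x_0\in\XX^0$ and $\delta>0$. With $\sigma_\delta=\inf\{t<\zeta:\|x_t\|\le\delta\}$, put $\rho_k=k\wedge\tau_k\wedge\sigma_\delta$ and $A_k=\{\sigma_\delta>k\wedge\tau_k\}$.
\end{enumerate}
Then
\[
\inf_k\ \sup_u\ \PP(A_k)=\sup_u\ \PP\Big(\bigcap_kA_k\Big).
\]
\end{lemma}

\begin{proof}
Only the inequality $\le$ needs proof. In both cases the times $\rho_k$ are nondecreasing and bounded by constants $T_k$. There are constants $C_k$ with $|b(x_t,\cdot)|\le C_k$ for $t<\rho_k$. The events $A_k$ decrease, and $A_k$ is determined by the path up to $\rho_k$.

\emph{Step 1: a limiting value process.}
On Wiener space, with canonical process $\bar W$, let $\bar x$ be the solution from $x_0$ with the constant input $u_0$. Write $\bar\rho_k$ and $\bar A_k$ for its times and events, and put
\[
H_t(z)=\max_{u\in U}\ z\cdot b(\bar x_t,u).
\]
Let $(Y^k,Z^k)$ solve \eqref{bsde} on $[0,\bar\rho_k]$ with terminal value $\one_{\bar A_k}$. If we extend it by $(\one_{\bar A_k},0)$, it solves \eqref{bsde} on $[0,\bar\rho_{k+1}]$. Monotonicity therefore gives $0\le Y^{k+1}\le Y^k\le1$.

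For fixed $k$, the variables $Y^l_{\bar\rho_k}$ thus converge in $L^2$ as $l\to\infty$. By continuous dependence, $(Y^l,Z^l)$ converges to a pair $(Y,Z)$ that solves \eqref{bsde} on every $[0,\bar\rho_k]$. It satisfies
\[
Y_0=\inf_kY_0^k,\qquad 0\le Y_{\bar\rho_k}\le\one_{\bar A_k}.
\]
We choose versions of these processes that are nonanticipative Borel functionals of $\bar W$. For $t<\bar\rho_k$, the gap
\[
\Delta_t(u)=H_t(Z_t)-Z_t\cdot b(\bar x_t,u)
\]
is continuous in $u$, is at most $2C_k|Z_t|$, and has minimum zero over $U$.

\emph{Step 2: arbitrary inputs.}
Take any input and set $W^k=W+\int_0^{\cdot\wedge\rho_k}b(x_s,u(s))\,ds$. By Girsanov's theorem, $W^k$ is a Brownian motion under a measure $\QQ_k\sim\PP$, and
\[
\|d\PP/d\QQ_k\|_{L^2(\QQ_k)}\le D_k:=e^{C_k^2T_k/2}.
\]
Up to $\rho_k$ we have $dx=f(x_t,u_0)\,dt+g(x_t)\,dW^k$. By pathwise uniqueness, $x=\bar x(W^k)$ up to that time, and $\rho_k=\bar\rho_k(W^k)$. Evaluating the processes of Step 1 at $W^k$ gives
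\[
Y_{\rho_k}=Y_0-\int_0^{\rho_k}\Delta_t(u(t))\,dt+\int_0^{\rho_k}Z_t\cdot dW_t .
\]
By the Cauchy--Schwarz inequality, $\E_\PP(\int_0^{\rho_k}|Z_t|^2dt)^{1/2}<\infty$. So the last integral has mean zero under $\PP$, and
\begin{equation}\label{lower}
\PP(A_k)\ge \E Y_{\rho_k}=Y_0-\E\int_0^{\rho_k}\Delta_t(u(t))\,dt .
\end{equation}
The same computation for $(Y^k,Z^k)$, whose gap is also nonnegative, gives $\PP(A_k)\le Y_0^k$. Hence $\inf_k\sup_u\PP(A_k)\le Y_0$.

\emph{Step 3: one input for all $k$.}
Let $\eps>0$. By measurable selection, there is a progressively measurable $U$-valued process on Wiener space with zero gap. Approximate it in measure by adapted step processes, and project these onto $U$ by a Borel nearest-point map. By dominated convergence we obtain, for each $j\geq 1$, a $U$-valued adapted step process $v^j$ on a finite deterministic grid with
\[
\Big\|\int_0^{\bar\rho_j}\Delta_t(v^j_t)\,dt\Big\|_{L^2}\le\eps\,2^{-j}/D_j .
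\]
Given a Brownian motion $W$, put $\rho_0=0$ and define an input by
\[
u(t)=v^j_t\Big(W+\int_0^{\cdot}b(x_s,u(s))\,ds\Big)\qquad(\rho_{j-1}\le t<\rho_j),
\]
and $u=u_0$ after $\lim_j\rho_j$. This is a valid recursion. There are finitely many switching times before each $\rho_j$, and between two of them $u$ has a constant value that is known at the first.

The Cauchy--Schwarz inequality under $\QQ_j$ gives $\E_\PP\int_{\rho_{j-1}}^{\rho_j}\Delta_t(u(t))\,dt\le\eps2^{-j}$. By \eqref{lower}, $\PP(A_k)\ge Y_0-\eps$ for every $k$. Thus $\PP(\bigcap_kA_k)\ge Y_0-\eps$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{inputs}]
Let $\kappa$ be the right-hand side of \eqref{identity}. The left-hand side is clearly at least $\kappa$. Let $\eps\in(0,1)$ and $x_0\in K$. Lemma~\ref{key}(a) gives $R>\|x_0\|$ with $\PP(\tau_R\le T)\le\kappa+\eps$ for all inputs. By Lemma~\ref{cont}, $\PP(\tau_{R+1}\le T)\le\kappa+2\eps$ for all inputs and all initial conditions near $x_0$ in $K$. Finitely many such neighborhoods cover $K$.
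\end{proof}

The closure in $M^2$ of a bounded subset of $\XX^\infty$ is again bounded in $\XX^\infty$. Hence statement (i) of Theorem~\ref{main} holds whenever $K$ is relatively compact in $M^2$.

\subsection{Necessity of compactness in dimension at least two}\label{sec:B}

Let $m:\R\to(0,\infty)$ be smooth, with $m,m'\in L^1(\R)$. For a deterministic measurable function $c:\R_+\to\mathbb C$ with $|c|\le1$, put
\[
a(t,z)=1-\operatorname{Re}\big(c(t)e^{-\ii z}\big).
\]
Then $0\le a\le2$, $|\partial_za|\le1$ and $\min_za(t,z)=1-|c(t)|$. Consider the diffusion $X=(z,y)$ given by
\begin{equation}\label{planar}
dz=\frac{m'(z)+4y\,a(t,z)}{2m(z)}\,dt+dW_1,\qquad
dy=\Big(-y+\frac{\partial_za(t,z)}{m(z)}\Big)dt+dW_2 .
\end{equation}
Put $\varrho=m(z)e^{-y^2}$, $\psi=a(t,z)e^{-y^2}$ and $J=(-\partial_y\psi,\partial_z\psi)$. The generator $L_t$ of \eqref{planar} satisfies
\begin{equation}\label{gen}
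\varrho\,L_t\Theta=\tfrac12\dv(\varrho\nabla\Theta)+J\cdot\nabla\Theta,\qquad\dv J=0 .
\end{equation}
Let $M=\int_{\R^2}\varrho$, and let $\mu$ be the probability measure with density $\varrho/M$.

The current $J$ does not cross the vertical lines on which $a$ vanishes. Such lines exist at time $t$ exactly when $|c(t)|=1$. They may move in any measurable way. But the distant cells between them hold almost no mass, so moving the lines cannot carry mass to infinity. A weak limit of unimodular functions $c$ can have $|c|<1$, and then the lines disappear. The next three lemmas make this precise.

\begin{lemma}\label{sub}
If $X$ is started at time $s$ with law $\mu$, then $\PP(X(t)\in\cdot\,,\ t<\zeta)\le\mu$ for all $t\ge s$.
\end{lemma}

\begin{proof}
Fix $R$. Multiply $\psi$ by a smooth compactly supported function of $(z,y)$ that equals $1$ on the ball of radius $R$. Change $m$ outside $[-R,R]$ so that it equals $e^{-z^2}$ for large $|z|$. Formula \eqref{gen} then defines a diffusion with a smooth, globally Lipschitz drift.

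For constant $c$, the modified density annihilates $L_t\Theta$ for all $\Theta\in C_c^\infty$. It is therefore invariant, by Echeverr\'ia's theorem \cite[Theorem 4.9.17]{EK}. Invariance extends to step functions $c$ by the Markov property, and to measurable $c$ by Lemma~\ref{basic}(b). Inside the ball, the modified diffusion and density agree with the original ones. Hence $\PP(X(t)\in\cdot\,,\ t<\tau_R)\le\mu$. Let $R\to\infty$.
\end{proof}

\begin{lemma}\label{noexp}
If $|c|=1$ almost everywhere, then \eqref{planar} almost surely does not explode, from any initial point and for any choice of $m$.
\end{lemma}

\begin{proof}
First start $X$ at a time $s$ with law $\mu$, and put $\Phi(t)=\PP(\zeta\le t)$. Let $\zeta_R$ be the first time at which $|z|\ge R$. The drift has linear growth on each strip $|z|\le R$, so $\zeta_R\uparrow\zeta$.

Fix $z_0\in\R$, $\eta>0$ and a smooth probability density $\omega$ supported in $[z_0-\eta,z_0+\eta]$. For large integers $j$, define $h_j$ by
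\[
h_j(0)=0,\qquad h_j'(z)=\omega(z-2\pi j)-\omega(z+2\pi j).
\]
Then $0\le h_j\le1$, $h_j(z)=1$ for large $|z|$, and $h_j\to0$ pointwise. We use \eqref{gen}, the periodicity of $a$, and $\int2|y|e^{-y^2}dy=2$:
\[
\int_{\R^2}|L_th_j|\,\varrho\le\frac{\sqrt\pi}{2}\int|(mh_j')'|\,dz+2\int a\,|h_j'|\,dz
\le\eps_j+4\big(a(t,z_0)+\eta\big).
\]
Here $\eps_j$ does not depend on $t$, and $\eps_j\to0$ because $m,m'\in L^1$.

Let $s\le t_1<t_2$, and take $R$ so large that $h_j=1$ for $|z|\ge R$. It\^o's formula and Lemma~\ref{sub} give
\begin{align*}
\PP(\zeta_R\le t_2)&\le\E\,h_j(z(t_2\wedge\zeta_R))\\
&\le\PP(\zeta_R\le t_1)+\int h_j\,d\mu+\int_{t_1}^{t_2}\!\!\int|L_th_j|\,d\mu\,dt .
\end{align*}
Let $R\to\infty$, then $j\to\infty$, then $\eta\to0$. We obtain
\[
\Phi(t_2)-\Phi(t_1)\le\frac4M\int_{t_1}^{t_2}a(t,z_0)\,dt .
\]
So $\Phi$ is Lipschitz. Using all rational $z_0$, we get for almost every $t$
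\[
\Phi'(t)\le\frac4M\inf_{z_0}a(t,z_0)=\frac4M\big(1-|c(t)|\big)=0 .
\]
Since $\Phi(s)=0$, there is no explosion from Lebesgue-almost every point at time $s$.

Now start from an arbitrary point at time $0$. Lemma~\ref{basic}(a) and the Markov property give $\PP(s<\zeta<\infty)=0$ for every $s>0$. Since $\zeta>0$, the claim follows.
\end{proof}

\begin{lemma}\label{exp}
Assume that $|c|<1$ on a subset of $[0,\theta]$ of positive measure. Then $m$ can be chosen so that $\PP(\zeta\le\theta)>0$ from every initial point. If $c=0$, this holds for every $m$.
\end{lemma}

\begin{proof}
We construct a test function that detects a flux to infinity. Choose $s,\delta>0$ such that $S=\{t\in[s,\theta]:|c(t)|\le1-\delta\}$ has positive measure. For $t\in S$ we have $\delta\le a\le2$. Let $\chi\ge0$ be smooth, nonzero and supported in $[\delta/4,\delta/2]$, and put
\[
\Theta_*(t,z,y)=\one_S(t)\,\one_{\{y>0\}}\,\chi(\psi(t,z,y)).
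\]
Where $\Theta_*\ne0$ we have $\delta/8\le e^{-y^2}\le1/2$, so $y$ lies in a fixed compact subinterval of $(0,\infty)$. Thus $\Theta_*$ is smooth in $(z,y)$, and each of its spatial derivatives is bounded uniformly in $t$. Moreover $J\cdot\nabla\Theta_*=0$.

Let $h$ be smooth and nondecreasing, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. Below, $\iint$ denotes integration over $[s,\theta]\times\R^2$. We have
\[
\kappa:=\iint J\cdot\nabla\big(h(z)\Theta_*\big)=\iint2y\,a\,e^{-y^2}h'(z)\,\Theta_*>0 .
\]
The functions $\pi_j(z)=h(z-j)-h(z-j-1)$, $j\ge0$, have compact supports and sum to $h$. Let $\Theta_j$ be a mollification of $\Theta_*$ in time, so fine that
\[
\iint\big|J\cdot\nabla\big(\pi_j(\Theta_j-\Theta_*)\big)\big|\le2^{-j-2}\kappa .
\]
Put $\Theta=\sum_j\pi_j\Theta_j$. This function is smooth and vanishes for large $|y|$. It is bounded, and so are its first and second spatial derivatives. Also, $J\cdot\nabla\Theta$ is integrable and
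\begin{equation}\label{flux}
\iint J\cdot\nabla\Theta\ge\kappa/2 .
\end{equation}
Finally, $|\partial_t\Theta|\le N(z)$ for some locally bounded function $N$. None of this depends on $m$. We now choose $m$ smooth, positive, even and decreasing on $\R_+$, with $\int(1+N)m<\infty$. Then $m'\in L^1$ by monotonicity.

Start $X$ at time $s$ with law $\mu$, and suppose that $\PP(\zeta\le\theta)=0$. A probability measure dominated by $\mu$ equals $\mu$. So by Lemma~\ref{sub}, $X(t)$ has law $\mu$ for all $t\in[s,\theta]$. It\^o's formula gives
\[
\int_{\R^2}\big(\Theta(\theta,\cdot)-\Theta(s,\cdot)\big)\varrho
=\iint\varrho\,\partial_t\Theta+\frac12\iint\dv(\varrho\nabla\Theta)+\iint J\cdot\nabla\Theta ,
\]
and all these integrals converge absolutely. The first term on the right equals the left-hand side. The second vanishes, because $\varrho\nabla\Theta$ and its divergence are integrable. This contradicts \eqref{flux}.

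Hence explosion by time $\theta$ has positive probability from a set of points at time $s$ that has positive measure. Lemma~\ref{basic}(a) transfers this to every initial point at time $0$.

If $c=0$, take $\delta=1$ and $\Theta=h(z)\one_{\{y>0\}}\chi(e^{-y^2})$. This function does not depend on time, so every $m$ works.
\end{proof}

\begin{proof}[Proof that \textup{(ii)} $\Rightarrow$ \textup{(iii)}]
Let $n\ge2$ and suppose that $K$ is not relatively compact in $M^2$. After the change of coordinates $x\mapsto G^{-1}x$, we may assume $G=I$. Take a sequence $x_0^k\in K$ with no convergent subsequence, and $\lambda>0$ with $\lambda\|x_0^k\|\le1$ for all $k$. Passing to a subsequence, we may assume that $x_0^k(0)$ converges and that, for each coordinate $l$, the functions
\[
c_l^k(t)=\exp\big(\ii\lambda\,x^k_{0,l}(t-\theta)\big),\qquad t\in[0,\theta],
\]
converge weakly in $L^2$ to some $c_l$ with $|c_l|\le1$.

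Suppose that $|c_l|=1$ almost everywhere for all $l$. Then the norms converge, so the convergence is strong. Since $r\mapsto e^{\ii r}$ is bi-Lipschitz on $[-1,1]$, the sequence $x_0^k$ would be Cauchy in $M^2$. Hence some $c_l$ has modulus less than $1$ on a set of positive measure. Choose $m$ for $c=c_l$ by Lemma~\ref{exp}.

Define a delay system as follows. The first two coordinates solve \eqref{planar} with
\[
c(t)=\exp\big(\ii\lambda\,x_l(t-\theta)\big),
\]
and the other coordinates have zero drift. The drift of this system is smooth.

On each interval $[j\theta,(j+1)\theta]$, the function $c$ has modulus $1$ and is determined at time $j\theta$. The later increments of $W$ are independent of it. Applying Lemma~\ref{noexp} conditionally, and using induction on $j$, we see that the system is FC on $\XX^\infty$.

On $[0,\theta]$, the first two coordinates of the solution from $x_0^k$ solve \eqref{planar} with $c=c_l^k$. The drift is affine in $c$. So by Lemma~\ref{basic}(b) they converge to the solution for $c_l$, locally uniformly before its explosion time $\zeta$. By Fatou's lemma,
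\[
\liminf_{k\to\infty}\PP(\tau^k_R\le\theta)\ge\PP(\zeta\le\theta)>0\qquad\text{for every }R .
\]
Thus the system is not BRS from $K$.
\end{proof}

\begin{remark}\label{rem:ex}
System \eqref{ex} is the case $\theta=\lambda=l=1$ and $m(z)=e^{-z^2}$. Take histories with $y=0$ and with $z$ a triangle wave between $0$ and $2\pi$, of period $1/k$, that vanishes at time $0$. Then $c_1^k$ converges weakly to $0$, and the last assertion of Lemma~\ref{exp} proves the claim made in the introduction.

If $z(t-1)$ is replaced in \eqref{ex} by an input with values in $[0,2\pi]$, Theorem~\ref{inputs} shows that some adapted input causes explosion with positive probability. This is where the argument of \cite{BCMW} breaks down: a history can imitate any deterministic input, but it cannot react to the noise.
\end{remark}

\subsection{The scalar case}\label{sec:C}

Here the mechanism is order preservation. If an explosion is interrupted over a short time interval, the solution is left at a high level and gets another chance to explode.

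\begin{lemma}\label{scalar}
Let $V\subset\R^p$ be compact, $G\in\R\setminus\{0\}$ and $T>0$. Let $F:\R\times V\to\R$ be continuous, and locally Lipschitz in its first variable uniformly in the second. Assume that
\[
dX=F(X,v(t))\,dt+G\,dW
\]
almost surely does not explode up to time $T$, for every deterministic measurable $v:[0,T]\to V$, every initial time in $[0,T]$ and every initial point. Then, for each $r>0$,
\[
\lim_{R\to\infty}\ \sup_{|X(0)|\le r,\ v}\PP(\tau_R\le T)=0 .
\]
\end{lemma}

\begin{proof}
A relaxed control is a measurable family $\nu=(\nu_t)_{t\le T}$ of probability measures on $V$. It produces the drift $\int F(X,v)\,d\nu_t(v)$. It is ordinary if almost all $\nu_t$ are Dirac masses. Convergence is tested against bounded functions that are measurable in $t$ and continuous in $v$. Relaxed controls form a compact metrizable space in which the ordinary ones are dense \cite{War}. Lemma~\ref{basic}(b) applies to convergent sequences in this space.

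\emph{Step 1: an exploding relaxed control.}
Suppose that the conclusion fails. By compactness, Lemma~\ref{basic}(b) and Fatou's lemma, there are a point $\xi$ and a relaxed control $\nu^0$ for which $\PP(\zeta\le T)>0$. By symmetry, we may assume that with positive probability the solution explodes to $+\infty$ by time $T$ while staying above some level $-R_0$.

Replace $F(X,v)$ by $F(\max(X,-R_0),v)$. Now all explosions go to $+\infty$, and $\nu^0$ still causes one. Ordinary controls still cause none. Indeed, an exploding path stays above $-R_0$ from some rational time on, and the Markov property at that time would contradict the hypothesis.

Let $\Pi(\nu)=\PP(\zeta\le T)$ for the solution from $\xi$. Then $\Pi(\nu^0)>0$, and $\Pi$ vanishes on ordinary controls. By Lemma~\ref{basic}(b), $\Pi$ is upper semicontinuous.

\emph{Step 2: approximation on a short interval costs little.}
Fix a relaxed control $\nu$. We claim that, for almost every $s\in(0,T)$,
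\begin{equation}\label{loss}
\limsup_{k\to\infty}\big(\Pi(\nu)-\Pi(\nu_k)\big)\le o(s'-s)\qquad\text{as }s'\downarrow s,
\end{equation}
uniformly over all sequences $\nu_k\to\nu$ that agree with $\nu$ outside $[s,s']$.

Let $q(t,x)$ and $q_k(t,x)$ be the probabilities of $\{\zeta>T\}$ from the point $x$ at time $t$, under $\nu$ and $\nu_k$. They are nonincreasing in $x$, because scalar solutions driven by the same noise are ordered. Let $X$ and $X^k$ be the solutions from $\xi$, with explosion times $\zeta$ and $\zeta^k$. Put $\Phi(t)=\PP(\zeta\le t)$.

Fix a level $\Lambda$. Let $E_k$ be the event that $\zeta^k>s$ and $X^k$ visits $[\Lambda,\infty)$ during $[s,s']$. The strong Markov property gives
\[
\PP(\zeta^k>T)\le\E\big[q(s',X^k(s'));\ \zeta^k>s',\ E_k^c\big]+\PP(E_k)\sup_{t\in[s,s']}q_k(t,\Lambda).
\]
The upper limit of the first term is at most $\PP(\zeta>T)$, for the following reasons.
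\begin{itemize}
\item On $\{\zeta\le s\}$ we have $\zeta^k=\zeta$.
\item On $\{s<\zeta\le s'\}$, the event $E_k$ occurs for all large $k$.
\item On $\{\zeta>s'\}$ we have $X^k(s')\to X(s')$. By Lemma~\ref{basic}(a), the limit almost surely avoids the countably many discontinuities of $q(s',\cdot)$.
\end{itemize}
The same case distinction shows that $\limsup_k\PP(E_k)\to\Phi(s')-\Phi(s)$ as $\Lambda\to\infty$. Hence
\begin{equation}\label{loss2}
\begin{gathered}
\limsup_k\big(\Pi(\nu)-\Pi(\nu_k)\big)\le Q\cdot\big(\Phi(s')-\Phi(s)\big),\\
Q:=\lim_{\Lambda\to\infty}\limsup_k\sup_{t\in[s,s']}q_k(t,\Lambda)\le1 .
\end{gathered}
\end{equation}
This proves \eqref{loss} wherever $\Phi'(s)=0$.

Next suppose that $\Phi'(s)$ exists and is finite, and that $\inf_xq(s,x)=0$. Given $\eta\in(0,1/2)$, choose $x^*$ with $q(s,x^*)\le\eta$. If $s'$ is close enough to $s$, then for every control the solution from $(s,x^*)$ stays in $[x^*-1,x^*+1]$ during $[s,s']$ with probability at least $1-\eta$. Inequality \eqref{loss2}, applied to this initial condition with the bound $Q\le1$, gives $\limsup_kq_k(s,x^*)\le2\eta$. The Markov property and monotonicity give
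\[
q_k(s,x^*)\ge(1-\eta)\,q_k(t,x^*+1)\qquad\text{for all }t\in[s,s'].
\]
So $Q\le4\eta$, and \eqref{loss} holds again.

It remains to show, for each $\eta>0$, that $\Phi'=0$ almost everywhere on the set $\{s:\inf_xq(s,x)\ge\eta\}$. Let $D$ be a countable dense subset of this set. The martingale $\PP(\zeta>T\mid\mathcal F_t^W)$ of the Brownian filtration is continuous. On $\{\zeta\le T\}$ it vanishes at time $\zeta$. Almost surely, it is at least $\eta$ at every $t\in D$ with $t<\zeta$. So on $\{\zeta\le T\}$, the time $\zeta$ is almost surely not a limit from the left of points of $D$. All but countably many points of the closure $\bar D$ are such limits. Thus the law of $\zeta$ restricted to $\bar D$ is purely atomic, and $\Phi'=0$ almost everywhere on $\bar D$. This proves the claim.

\emph{Step 3: exhaustion.}
Fix $\eps>0$ with $\eps T<\Pi(\nu^0)$. Say that $\nu'$ \emph{refines} $\nu$ if there is a measurable set $S$ such that:
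\begin{itemize}
\item $\nu'=\nu$ outside $S$;
\item for $t\in S$, $\nu'_t$ is a Dirac mass and $\nu_t$ is not;
\item $\Pi(\nu')\ge\Pi(\nu)-\eps|S|$.
\end{itemize}
Call $|S|$ the size of the refinement. Refinements compose, and their sizes add.

Starting from $\nu^0$, let $\nu^{j+1}$ refine $\nu^j$ with at least half the supremum of the possible sizes. The sizes sum to at most $T$. Each time $t$ is changed at most once, so $\nu^j$ converges to some $\nu^\infty$. By upper semicontinuity of $\Pi$, the control $\nu^\infty$ refines every $\nu^j$. It has no refinement of positive size, since otherwise the sizes of all the steps would be bounded below.

Suppose that the set $S_\infty$ on which $\nu^\infty_t$ is not a Dirac mass has positive measure. Choose a density point $s$ of $S_\infty$ at which \eqref{loss} holds for $\nu^\infty$. Take ordinary controls $v_k\to\nu^\infty$. Let $\nu_k$ equal $v_k$ on $S=S_\infty\cap[s,s']$ and $\nu^\infty$ elsewhere, so that $\nu_k\to\nu^\infty$. For $s'$ close to $s$ we have $|S|\ge(s'-s)/2$. By \eqref{loss}, $\nu_k$ is then a refinement of positive size for large $k$, which is impossible.

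So $\nu^\infty$ is ordinary. But $\Pi(\nu^\infty)\ge\Pi(\nu^0)-\eps T>0$, which contradicts Step 1.
\end{proof}

\begin{proof}[Proof that \textup{(iii)} $\Rightarrow$ \textup{(i)} for $n=1$]
Write the drift as $f(x,v,u)$, where $v\in\R^p$ collects the delayed values. Put $F^+=\max_{u\in U}f$ and $F^-=\min_{u\in U}f$. Both functions are locally Lipschitz. Let $\ell>0$ be smaller than $\theta_1$ and than all the differences $\theta_{k+1}-\theta_k$.

As in \cite{MH,BCMW}, any bounded measurable $v$ on $[0,\ell]$ and any initial point are realized by a history in $\XX^\infty$. For such $v$, the solution with drift $F^\pm$ is a solution of \eqref{sys} for an input obtained by measurable selection. So FC implies the hypothesis of Lemma~\ref{scalar} for $F^\pm$, with $T=\ell$ and $V=[-r,r]^p$, for every $r$.

On $[j\ell,(j+1)\ell]$, the delayed values are determined by $x_{j\ell}$. By pathwise comparison, $x$ lies between the solutions with drifts $F^-$ and $F^+$ that have the same delayed values and the same initial point. These depend only on $x_{j\ell}$ and the later increments of $W$. By conditioning and Lemma~\ref{scalar}, for all $r,\eps>0$ there is $R$ such that
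\[
\PP\big(\|x_{j\ell}\|\le r,\ \|x_{(j+1)\ell}\|>R\big)\le\eps
\]
for all $j$, all initial conditions and all inputs. Induction on $j$ gives BRS from every bounded set.
\end{proof}

This completes the proof of Theorem~\ref{main}.

\subsection{Sharpness of the matching condition}\label{sec:D}

\begin{proposition}\label{sharp}
Let $\theta>0$, and let $B$ and $G$ be constant matrices with $n$ rows. The following statements are equivalent:
\begin{enumerate}[label=(\roman*)]
\item for every compact $U$ and every $f_0$ that is Lipschitz on bounded sets, if the system $dx=(f_0(x_t)+Bu)\,dt+G\,dW$ is FC on $\XX^0$, then it is BRS from every compact subset of $\XX^0$;
\item $\im B\subset\im G$.
\end{enumerate}
\end{proposition}

\begin{proof}
Theorem~\ref{inputs} gives (ii) $\Rightarrow$ (i). For the converse we first construct a scalar deterministic example. Let $\bar y(t)=-1/t$ for $t<0$, and put
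\[
D(\phi)=\inf_{-1\le t<0}\ \max_{-\theta\le s\le0}(\theta+s)^2\,|\phi(s)-\bar y(t+s)| .
\]
This functional is Lipschitz. Let $\chi:\R_+\to[0,1]$ be Lipschitz, equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. Consider
\begin{equation}\label{det}
\dot y(t)=u(t)+y(t)^2\,\chi\big(|y(t)|\,D(y_t)\big),\qquad u(t)\in\{-1,1\}.
\end{equation}

Suppose that a solution explodes at a time $T$. Since $\dot y\ge-1$, we have $y\to+\infty$. The factor $\chi$ cannot vanish on a left neighborhood of $T$, so $D(y_{t_j})\to0$ along some sequence $t_j\uparrow T$. The nearly optimal times in the definition of $D(y_{t_j})$ tend to $0$, because $y(t_j)\to\infty$. Passing to the limit gives $y(T+s)=\bar y(s)$ for $-\theta<s<0$.

It follows that $y(t)=1/(T-t)$ and $D(y_t)=O((T-t)^2)$ as $t\uparrow T$. So $\chi=1$ near $T$, and $u=\dot y-y^2=0$ almost everywhere there. This is impossible, so \eqref{det} is FC.

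From the history $\bar y_{-1}$, the value $u=0$ would give the solution $\bar y(t-1)$, which explodes at time $1$. Fast square waves give solutions that converge to it on compact subsets of $[0,1)$, by Gr\"onwall's inequality. So \eqref{det} is not BRS from this single history.

If (ii) fails, choose $u_1$ with $Bu_1\notin\im G$, and a row vector $\ell$ with $\ell G=0$ and $\ell Bu_1=1$. Take $U=\{-u_1,u_1\}$. Let $f_0(\phi)$ be $Bu_1$ times the last term of \eqref{det}, evaluated at $\ell\phi$. Then $y=\ell x$ solves \eqref{det} pathwise, and $x(t)=x(0)+Bu_1(y(t)-y(0))+GW(t)$. Thus (i) fails.
\end{proof}

\begin{remark}
With unmatched noise, the theorem of \cite{LSW} fails even without delay. The following system adapts an example of \cite{ISW}:
\[
\dot y=u\in\{-1,1\},\qquad dw=y\,dW\in\R^2,\qquad \dot z=z^2-z^3|w|^2 .
\]
Since $y$ cannot vanish on an interval, $w$ is a planar Brownian motion run with a strictly increasing clock. So almost surely $w(t)\ne0$ for all $t>0$, and $z$ cannot explode. From $(y,w,z)=(0,0,1)$, fast square waves make $y$ and $w$ uniformly small on $[0,1]$ in probability. Then $z$ exceeds any given level before time $1$ with probability close to $1$.

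Now take instead $\dot y=(\cos u,\sin u)$ with real $u$, and replace $|w|^2$ by $\int_{-\theta}^0|y(t+s)|^2ds$. This integral is positive for $t>0$, so the resulting deterministic system is FC. The inputs $u=kt\bmod2\pi$ show that it is not BRS from the constant history $(y,z)=(0,1)$. So without noise, the question of \cite{BCMW} on H\"older and Sobolev spaces has a negative answer when distributed delays are allowed.
\end{remark}

\section{Relations between GAS and UGAS}\label{sec:gas}

For deterministic systems with discrete delays and no inputs, global asymptotic stability on $\XX^\infty$ is uniform \cite{BCMW}. With noise, uniformity can fail on balls. It holds on compact subsets of $\XX^0$, even in the presence of matched inputs.

\begin{definition}
Let $K$ be a set of initial conditions. System \eqref{sys} is:
\begin{itemize}
\item \emph{locally stable (LS)} if for every $\eps>0$ there is $\delta>0$ such that
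\[
\PP\big(\sup\nolimits_{t\ge0}|x(t)|\le\eps\big)\ge1-\eps
\]
for all inputs and all $\mathcal F_0$-measurable initial conditions with $\|x_0\|\le\delta$;
\item \emph{globally asymptotically stable (GAS) on $K$} if it is LS and, for every $x_0\in K$ and every input, almost surely $\zeta=\infty$ and $x(t)\to0$;
\item \emph{uniformly globally asymptotically stable (UGAS) on $K$} if it is LS and for every $\eps>0$ there are $R,T$ such that, for all $x_0\in K$ and all inputs,
\[
\PP\big(\sup\nolimits_{t\ge0}|x(t)|\le R,\ \ \sup\nolimits_{t\ge T}|x(t)|\le\eps\big)\ge1-\eps .
\]
\end{itemize}
\end{definition}

\begin{theorem}\label{gas}
Let $K\subset\XX^0$ be compact, and let the inputs of \eqref{sys} be matched away from the origin. The following statements are equivalent:
\begin{enumerate}[label=(\roman*)]
\item the system is LS and, for every $x_0\in K$ and every input, almost surely $\zeta=\infty$ and $\inf_{t\ge0}\|x_t\|=0$;
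\item the system is GAS on $K$;
\item the system is UGAS on $K$.
\end{enumerate}
On the other hand, there is a smooth system in $\R^3$, with one discrete delay and no input, that is GAS on $\XX^\infty$ but is not UGAS on some ball of $\XX^0$.
\end{theorem}

\begin{proof}
The implications (iii) $\Rightarrow$ (ii) $\Rightarrow$ (i) follow from the definitions.

\emph{Proof that} (i) $\Rightarrow$ (iii).
Let $\eps\in(0,1)$, and take $\delta\le\eps$ from LS. Fix $x_0\in K$ and apply Lemma~\ref{key}(b) with $\delta/2$. By (i), $\PP(\bigcap_kA_k)=0$ for every input. So there is $k>\|x_0\|$ such that
\[
\PP(\sigma_{\delta/2}\le k\wedge\tau_k)\ge1-\eps\qquad\text{for all inputs.}
\]
By Lemma~\ref{cont}, $\PP(\sigma_\delta\le k\wedge\tau_{k+1})\ge1-2\eps$ for all inputs and all initial conditions near $x_0$ in $K$. By compactness, one $k$ works for all of $K$.

On the event $\{\sigma_\delta\le k\wedge\tau_{k+1}\}$, restart the system at time $\sigma_\delta$ with the shifted filtration, noise and input. By LS, it then stays in the ball of radius $\eps$ with conditional probability at least $1-\eps$. So with probability at least $1-3\eps$, we have $|x|\le k+1$ at all times and $|x|\le\eps$ after time $k$. Since $\eps$ is arbitrary, this is (iii).

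\emph{The counterexample.}
Let $F$ be the drift of \eqref{ex}, with $X=(z,y)$. Choose smooth functions $\alpha,\beta:\R\to[0,1]$ as follows. The function $\alpha$ is positive exactly on $(2,\infty)$ and equals $1$ on $[3,\infty)$. The function $\beta$ equals $1$ on $(-\infty,1]$ and $0$ on $[2,\infty)$. Consider
\[
\dot w=-w,\qquad dX=\big[\alpha(w)^2F(X(t),X(t-1))-\beta(w)X(t)\big]dt+\alpha(w)\,dW .
\]
Near the origin this is $\dot x=-x$, so the system is LS.

While $w>2$, the deterministic time change $t\mapsto\int_0^t\alpha(w)^2$ reduces the equation for $X$, on each delay step, to \eqref{planar} with $|c|=1$. By Lemma~\ref{noexp}, applied conditionally, there is no explosion. Afterwards the equation is linear in $X$, and eventually $\dot X=-X$. So the system is GAS on $\XX^\infty$.

For $w(0)=3e$, the equation for $X$ coincides with \eqref{ex} on $[0,1]$. By Remark~\ref{rem:ex}, the system is not BRS from some ball of $\XX^0$, and hence not UGAS on it.
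\end{proof}

\section{Conclusion}

For discrete delays and nondegenerate additive noise, we have found all bounded sets of histories from which FC on $L^\infty\times\R^n$ always implies BRS. Histories and inputs play the same role in the deterministic proof, and noise separates them. A matched input can respond to the noise, so uniformity with respect to inputs needs no convexity and no special structure of the delays. A history cannot respond, so in dimension at least two uniformity with respect to histories needs compactness.

Two cases are not settled here. The diffusion coefficient was assumed not to depend on the input, and the change of measure in Lemma~\ref{key} relies on this. Also, Theorem~\ref{main} does not classify the sets of histories for degenerate noise.

\end{document}
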